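\documentclass[12pt,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bL}{\bs{L}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bT}{\bs{T}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bd}{\bs{d}}
\newcommand{\be}{\bs{e}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
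\newcommand{\bz}{\bs{z}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\beps}{\bs{\varepsilon}}
\newcommand{\bzero}{\bs{0}}
\newcommand{\mxi}{\bs{m}_{\bxi}}
\newcommand{\meps}{\bs{m}_{\beps}}
\newcommand{\hmxi}{\widehat{\bs{m}}_{\bxi}^{(n)}}
\newcommand{\hrho}{\widehat{\varrho}_n}
\newcommand{\oV}{\overline{\bV}_{\!\bxi}}
\newcommand{\Veps}{\bV_{\!\beps}}
\newcommand{\uL}{\bs{u}_{\mathrm{left}}}
\newcommand{\uR}{\bs{u}_{\mathrm{right}}}
\newcommand{\vL}{\bs{v}_{\mathrm{left}}}
\newcommand{\vR}{\bs{v}_{\mathrm{right}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bcA}{\bs{\mathcal{A}}}
\newcommand{\bcB}{\bs{\mathcal{B}}}
\newcommand{\bcD}{\bs{\mathcal{D}}}
\newcommand{\bcH}{\bs{\mathcal{H}}}
\newcommand{\bcI}{\bs{\mathcal{I}}}
\newcommand{\bcM}{\bs{\mathcal{M}}}
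\newcommand{\bcQ}{\bs{\mathcal{Q}}}
\newcommand{\bcU}{\bs{\mathcal{U}}}
\newcommand{\bcW}{\bs{\mathcal{W}}}
\newcommand{\bcZ}{\bs{\mathcal{Z}}}
\newcommand{\tbcB}{\widetilde{\bcB}}
\newcommand{\tbcW}{\widetilde{\bcW}}
\newcommand{\nt}{{\lfloor nt\rfloor}}
\newcommand{\stoch}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal{D}}{=}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of the limit theorem for CLS estimators\\[2mm]
of 2-type critical Galton--Watson processes\\[2mm] with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
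\end{center}

\begin{abstract}
K\"ormendi and Pap found the limit laws of the conditional least squares
estimator of the offspring mean matrix, and of its spectral radius, for a
critical positively regular 2-type Galton--Watson process with immigration.
They assumed finite eighth moments. We give a short proof of their theorem
which needs only second moments. Coupling the offspring fluctuation of each
generation with a Gaussian vector reduces the problem to a stationary
autoregression, and the degenerate and non-degenerate cases are then handled
together. We also correct a misprinted exponent in the degenerate limit.
\end{abstract}

\section{Introduction}

Galton--Watson processes with immigration are standard models for populations
and for count data. Their offspring means are often estimated by the
conditional least squares (CLS) method of Klimko and Nelson \cite{KN}. At
criticality the limit laws of these estimators are in general not normal. For
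a single type with known immigration mean $m_\varepsilon>0$, the method of Wei
and Winnicki \cite{WW1,WW2} gives
\[
 n(\widehat m_\xi^{(n)}-1)\distr
 \frac{\int_0^1\mathcal X_t\,\dd(\mathcal X_t-m_\varepsilon t)}
      {\int_0^1\mathcal X_t^2\,\dd t},
\]
where $\mathcal X$ is the diffusion limit of the rescaled population size.

With two types the rescaled population concentrates on a ray, see Isp\'any and
Pap \cite{IP2} and Danka and Pap \cite{DP}. The limiting design matrix is
therefore singular, and the estimator is governed by the smaller fluctuations
across the ray. Barczy et al.\ \cite{BIP} overcame this difficulty for
unstable INAR(2) models, Isp\'any et al.\ \cite{IKP} for doubly symmetric
processes, and K\"ormendi and Pap \cite[Theorem 3.1]{KP} for all critical
positively regular 2-type processes. See also K\"ormendi's thesis \cite{Kor}.

The proof in \cite{KP} rests on bounds for moments up to order eight. These
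are used to verify nine uniform limit relations for conditional variances and
two Lindeberg conditions, so that a theorem of Isp\'any and Pap \cite{IP1}
yields two six-dimensional diffusion limits, one for each case. The estimators
are then analysed by expanding an adjugate matrix and, for the spectral radius,
by checking a second order cancellation.

We replace all of this by a coupling. Let $U_k$ and $V_k$ be the coordinates of
the $k$th generation along and across the ray, and let $\bM_k$ be its one-step
prediction error. The ordinary central limit theorem allows us to construct
the process so that, with errors of smaller order in mean square,
\[
 \bM_k\approx U_{k-1}^{1/2}\,\bG_k,\qquad V_k\approx U_k^{\,q}\,\zeta_k .
\]
Here the $\bG_k$ are independent and identically distributed (i.i.d.) Gaussian
vectors, and $(\zeta_k)$ is a stationary AR(1) sequence with i.i.d.\
innovations. The exponent $q$ is $1/2$ in the non-degenerate case and $0$ in
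the degenerate one. Each sum in the estimator becomes an integral of a power
of $U_k/n$ against the partial sums of a stationary ergodic sequence, and its
limit can be read off. Only second moments are needed, which confirms the
expectation in \cite[Remark 3.7]{KP} that the moment assumption can be lowered.
We use no result of \cite{KP} and no limit theorem for branching processes.

The individual ingredients are known. The coordinates $U_k$, $V_k$ are those of
\cite{KP}, and have predecessors in \cite{BIP,IKP}. The mean square form of the
central limit theorem goes back to Mallows \cite{Mal}, see also Bickel and
Freedman \cite[Section 8]{BF}. Normalizing the stable and unstable regressors
separately, and obtaining independent Wiener limits for the associated
martingales, is the method of Chan and Wei \cite{CW} for linear
autoregressions. We pass to the limit in the integrals by the theorem of Kurtz
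and Protter \cite{KuP}. Results of this kind were applied to time series with
nonstationary variances by Hansen \cite{Han}, and to single-type critical
branching processes by Lu \cite{Lu}. Our contribution is the reduction of the
2-type problem to these tools.

Section \ref{sec_prel} introduces the model, and Section \ref{sec_main} states
the theorem. In Section \ref{sec_deco} we deduce it from a limit theorem for
two normalized sums, which is proved in Section \ref{sec_proof}. Appendix
\ref{app} states the general convergence results that we apply.

\section{Preliminaries on 2-type Galton--Watson processes with immigration}
\label{sec_prel}

We write $\NN=\{1,2,\dots\}$, $\ZZ_+=\NN\cup\{0\}$, $\RR_+=[0,\infty)$, and
$\be_1,\be_2$ for the standard basis of $\RR^2$. The Euclidean norm of a vector
or matrix is $\|\cdot\|$, and $\|\cdot\|_{L^2}:=(\EE\|\cdot\|^2)^{1/2}$. For
processes, $\distr$ means weak convergence in the Skorokhod space over $\RR_+$.

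The process is given by $\bX_0=\bzero$ and
\begin{equation}\label{model}
 \bX_k=\begin{bmatrix}X_{k,1}\\X_{k,2}\end{bmatrix}
 =\sum_{i=1}^2\sum_{j=1}^{X_{k-1,i}}\bxi_{k,j,i}+\beps_k,\qquad k\in\NN.
\end{equation}
The offspring vectors $\bxi_{k,j,i}$ and the immigration vectors $\beps_k$ are
independent, $\ZZ_+^2$-valued and square integrable. The law of $\bxi_{k,j,i}$
depends only on $i$, and has mean $\bs m_{\bxi_i}$ and covariance matrix
$\bV_{\!\bxi_i}$. The $\beps_k$ have a common law, with mean $\meps\ne\bzero$
and covariance matrix $\Veps$. We assume that the offspring mean matrix
\[
 \mxi:=\begin{bmatrix}\bs m_{\bxi_1}&\bs m_{\bxi_2}\end{bmatrix}
 =\begin{bmatrix}\alpha&\beta\\\gamma&\delta\end{bmatrix}
\]
is critical and positively regular, that is,
\begin{equation}\label{crit}
 \alpha,\delta\in[0,1),\qquad\beta,\gamma>0,\qquad\alpha+\delta>0,\qquad
 \beta\gamma=(1-\alpha)(1-\delta).
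\end{equation}
Its eigenvalues are $1$ and $\lambda:=\alpha+\delta-1\in(-1,1)$. We normalize
the eigenvectors as in \cite{KP}:
\begin{align*}
 \uR&:=\frac1{\beta+1-\alpha}\begin{bmatrix}\beta\\1-\alpha\end{bmatrix}
      =:\begin{bmatrix}\pi_1\\\pi_2\end{bmatrix},&
 \uL&:=\frac1{1-\lambda}
       \begin{bmatrix}\gamma+1-\delta\\\beta+1-\alpha\end{bmatrix},\\
 \vR&:=\frac1{1-\lambda}
       \begin{bmatrix}\alpha-1-\beta\\\gamma+1-\delta\end{bmatrix},&
 \vL&:=\frac1{\beta+1-\alpha}\begin{bmatrix}\alpha-1\\\beta\end{bmatrix}.
\end{align*}
With $\bP:=[\,\uR\ \ \vR\,]$ we have
\begin{equation}\label{diag}
 \bP^{-1}=[\,\uL\ \ \vL\,]^\top,\qquad\bP^{-1}\mxi\bP=\diag(1,\lambda).
\end{equation}
The coordinates of $\uR$ and $\uL$ are positive. Put
\[
 a:=\langle\uL,\meps\rangle>0,\qquad b:=\langle\vL,\meps\rangle,\qquad
 \oV:=\pi_1\bV_{\!\bxi_1}+\pi_2\bV_{\!\bxi_2}.
\]

Let $\bcW$ and $\tbcW$ be independent standard Wiener processes in $\RR^2$, and
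set $\bcB:=\oV^{1/2}\bcW$ and $\tbcB:=\oV^{1/2}\tbcW$. The process
$\uL^\top\bcB$ is a constant multiple, possibly zero, of a standard Wiener
process. By the Yamada--Watanabe theorem, the equation
\begin{equation}\label{SDE}
 \cY_t=at+\int_0^t(\cY_s^+)^{1/2}\,\uL^\top\dd\bcB_s,\qquad t\in\RR_+,
\end{equation}
has a pathwise unique strong solution, and this solution is nonnegative
\cite[Chapter IV, Theorem 3.2 and Example 8.2]{IW}. Put
$\bcM_t:=\int_0^t\cY_s^{1/2}\,\dd\bcB_s$. Then
$\cY_t=\langle\uL,\bcM_t+t\meps\rangle$, and $\bcM$ is the unique strong
solution of
\[
 \dd\bcM_t=(\langle\uL,\bcM_t+t\meps\rangle^+)^{1/2}\,\oV^{1/2}\,\dd\bcW_t,
 \qquad\bcM_0=\bzero,
\]
which is how $\bcM$ and $\cY$ are defined in \cite{KP}.

\section{Main results}\label{sec_main}

A CLS estimator of $\mxi$ minimizes
$\sum_{k=1}^n\|\bX_k-\bs m\bX_{k-1}-\meps\|^2$ over $\bs m\in\RR^{2\times2}$.
The normal equations are $\bs m\bA_n=\bB_n$, where
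\[
 \bA_n:=\sum_{k=1}^n\bX_{k-1}\bX_{k-1}^\top,\qquad
 \bB_n:=\sum_{k=1}^n(\bX_k-\meps)\bX_{k-1}^\top .
\]
Thus on $\Omega_n:=\{\det\bA_n>0\}$ there is a unique CLS estimator
$\hmxi=\bB_n\bA_n^{-1}$. Let $\widetilde\Omega_n\subset\Omega_n$ be the event
that its eigenvalues are real. On this event the criticality parameter is
estimated by the larger eigenvalue,
\[
 \hrho:=\tfrac12\Bigl(\Tr\hmxi+\sqrt{(\Tr\hmxi)^2-4\det\hmxi}\,\Bigr).
\]
Outside these events the estimators may be given any fixed value.

\begin{Thm}\label{main}
Let $(\bX_k)_{k\in\ZZ_+}$ be the process \eqref{model} with $\bX_0=\bzero$.
Assume \eqref{crit}, $\meps\ne\bzero$, and that the offspring and immigration
vectors have finite second moments. Then the following hold as $n\to\infty$.
\begin{enumerate}
\item[\textup{(i)}]
If $\langle\oV\vL,\vL\rangle+\langle\Veps\vL,\vL\rangle+b^2>0$, then
$\PP(\Omega_n)\to1$.
\item[\textup{(ii)}]
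If $\langle\oV\vL,\vL\rangle>0$, then $\PP(\widetilde\Omega_n)\to1$ and
\begin{align}
 n^{1/2}(\hmxi-\mxi)&\distr
 \frac{(1-\lambda^2)^{1/2}}{\langle\oV\vL,\vL\rangle^{1/2}}\,
 \frac{\oV^{1/2}\int_0^1\cY_t\,\dd\tbcW_t}{\int_0^1\cY_t\,\dd t}\,\vL^\top,
 \label{lim_m}\\
 n(\hrho-1)&\distr
 \frac{\int_0^1\cY_t\,\dd(\cY_t-at)}{\int_0^1\cY_t^2\,\dd t}.\label{lim_rho}
\end{align}
\item[\textup{(iii)}]
If $\langle\oV\vL,\vL\rangle=0$ and $\langle\Veps\vL,\vL\rangle+b^2>0$, then
\begin{equation}\label{lim_deg}
 \hmxi-\mxi\distr\frac{\bcI_3+\bcI_4}{\cI_1+\cI_2}\,\vL^\top,
\end{equation}
where
\begin{align*}
 \cI_1&:=\frac{b^2}{(1-\lambda)^2}
   \biggl[\int_0^1\cY_t^2\,\dd t-\Bigl(\int_0^1\cY_t\,\dd t\Bigr)^2\biggr],\\
 \cI_2&:=\frac{\langle\Veps\vL,\vL\rangle}{1-\lambda^2}\int_0^1\cY_t^2\,\dd t,\\
 \bcI_3&:=\frac b{1-\lambda}\biggl[\bcM_1\int_0^1\cY_t^2\,\dd t
   -\int_0^1\cY_t\,\dd t\int_0^1\cY_t\,\dd\bcM_t\biggr],\\
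 \bcI_4&:=\frac{\langle\Veps\vL,\vL\rangle^{1/2}}{(1-\lambda^2)^{1/2}}
   \int_0^1\cY_t^2\,\dd t\ \oV^{1/2}\int_0^1\cY_t^{1/2}\,\dd\tbcW_t .
\end{align*}
\end{enumerate}
\end{Thm}

\begin{Rem}
This is \cite[Theorem 3.1]{KP} with second moments in place of eighth moments,
and with one correction. In the arXiv version of \cite{KP}, the last integrand
in $\bcI_4$ is printed as $\cY_t$, although the proof in Section 6 there arrives
at $\cY_t^{1/2}$, as we do.

The two formulas give different laws. Let every individual have offspring
$(0,0)^\top$ or $(1,1)^\top$, and let the immigration be $(2,0)^\top$ or
$(0,2)^\top$, each with probability $1/2$. Then (iii) applies, with
$\lambda=b=0$, $a=2$ and
$\langle\Veps\vL,\vL\rangle=\langle\oV\uL,\uL\rangle=1$. Multiplying the limit
in \eqref{lim_deg} by $\uL^\top$ on the left and by $\vR$ on the right gives a
random variable with second moment $\int_0^1\EE\cY_t\,\dd t=1$. The printed
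formula would give $\int_0^1\EE\cY_t^2\,\dd t\geq\int_0^1(2t)^2\,\dd t=4/3$.
\end{Rem}

\section{Decomposition of the process}\label{sec_deco}

Put
\[
 \bM_k:=\bX_k-\mxi\bX_{k-1}-\meps,\qquad
 U_k:=\langle\uL,\bX_k\rangle\geq0,\qquad V_k:=\langle\vL,\bX_k\rangle .
\]
By \eqref{diag}, $\bX_k=U_k\uR+V_k\vR$. Moreover, $U_0=V_0=0$ and
\begin{equation}\label{rec}
 U_k=U_{k-1}+a+\langle\uL,\bM_k\rangle,\qquad
 V_k=\lambda V_{k-1}+b+\langle\vL,\bM_k\rangle .
\end{equation}
To treat both cases at once, define $q$, $\mu$ and $\tau\geq0$ by
\[
 (q,\mu,\tau^2):=
 \begin{cases}
 \Bigl(\dfrac12,\ 0,\ \dfrac{\langle\oV\vL,\vL\rangle}{1-\lambda^2}\Bigr)
   &\text{if }\langle\oV\vL,\vL\rangle>0,\\[4mm]
 \Bigl(0,\ \dfrac b{1-\lambda},\ \dfrac{\langle\Veps\vL,\vL\rangle}{1-\lambda^2}\Bigr)
   &\text{if }\langle\oV\vL,\vL\rangle=0.
 \end{cases}
\]
The hypothesis of Theorem \ref{main}(i) says that $\mu^2+\tau^2>0$. We use the
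convention $0^0=1$. For given $n$, introduce the normalized regressors and sums
\[
 \bx_k:=\begin{bmatrix}n^{-1}U_k\\n^{-q}V_k\end{bmatrix},\qquad
 \bA_n^*:=\frac1n\sum_{k=1}^n\bx_{k-1}\bx_{k-1}^\top,\qquad
 \bD_n^*:=\frac1n\sum_{k=1}^n\bM_k\bx_{k-1}^\top .
\]

\begin{Thm}\label{sums}
Under the assumptions of Theorem \ref{main},
$(\bA_n^*,\bD_n^*)\distr(\bcA,\bcD)$, where
\begin{align*}
 \bcA&:=\int_0^1\begin{bmatrix}\cY_t^2&\mu\cY_t\\
          \mu\cY_t&(\mu^2+\tau^2)\cY_t^{2q}\end{bmatrix}\dd t,\\
 \bcD&:=\biggl[\ \int_0^1\cY_t\,\dd\bcM_t\qquad
          \mu\bcM_1+\tau\int_0^1\cY_t^{q+1/2}\,\dd\tbcB_t\ \biggr].
\end{align*}
\end{Thm}

\begin{proof}[Proof of Theorem \ref{main}]
On the event that $\cY$ vanishes on $[0,1]$, the stochastic integral in
\eqref{SDE} has zero quadratic variation on $[0,1]$, so it vanishes there
almost surely. As $a>0$, this event is null. Since $\cY_0=0$, the continuous
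nonnegative process $\cY$ is almost surely not constant on $[0,1]$, whence
\[
 \int_0^1\cY_t^2\,\dd t>\Bigl(\int_0^1\cY_t\,\dd t\Bigr)^2>0\qquad\text{a.s.}
\]
Now $\det\bcA=\tau^2\int_0^1\cY_t^2\,\dd t\int_0^1\cY_t\,\dd t$ if $q=1/2$, and
$\det\bcA=\cI_1+\cI_2$ if $q=0$. In each of (i)--(iii) we have
$\mu^2+\tau^2>0$, and so $\det\bcA>0$ almost surely.

Let $\bT_n:=\bP\diag(n,n^q)$, so that $\bX_k=\bT_n\bx_k$. Then
\[
 \bA_n=n\bT_n\bA_n^*\bT_n^\top,\qquad\bB_n-\mxi\bA_n=n\bD_n^*\bT_n^\top .
\]
Hence $\Omega_n=\{\det\bA_n^*>0\}$, and (i) follows from Theorem \ref{sums} and
the portmanteau theorem. On $\Omega_n$, with $\bH_n:=\bD_n^*(\bA_n^*)^{-1}$,
\begin{equation}\label{error}
 \hmxi-\mxi=\bH_n\bT_n^{-1}
 =n^{-1}\bH_n\be_1\uL^\top+n^{-q}\bH_n\be_2\vL^\top .
\end{equation}
The continuous mapping theorem gives $\bH_n\distr\bcH:=\bcD\bcA^{-1}$, and
therefore
\[
 n^q(\hmxi-\mxi)\distr\bcH\be_2\vL^\top .
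\]
If $q=0$, this is \eqref{lim_deg}, because
\[
 \bcH\be_2=\frac1{\det\bcA}\,\bcD
 \begin{bmatrix}-\mu\int_0^1\cY_t\,\dd t\\[1mm]\int_0^1\cY_t^2\,\dd t\end{bmatrix}
 =\frac{\bcI_3+\bcI_4}{\cI_1+\cI_2}.
\]
If $q=1/2$, it is \eqref{lim_m}, because then $\bcA$ is diagonal and
\begin{equation}\label{H}
 \bcH\be_1=\frac{\int_0^1\cY_t\,\dd\bcM_t}{\int_0^1\cY_t^2\,\dd t},\qquad
 \bcH\be_2=\frac{\int_0^1\cY_t\,\dd\tbcB_t}{\tau\int_0^1\cY_t\,\dd t}.
\end{equation}

It remains to treat $\hrho$ when $q=1/2$. In this case $\hmxi\stoch\mxi$, and
$\mxi$ has distinct real eigenvalues. Thus $\PP(\widetilde\Omega_n)\to1$, and
the eigenvalues $\hrho\geq\widehat\lambda_n$ of $\hmxi$ tend in probability to
$1$ and $\lambda$. In particular, $\hrho$ is the spectral radius of $\hmxi$
with probability tending to one. By \eqref{diag} and \eqref{error},
\[
 \bP^{-1}(\hmxi-\bs I_2)\bP=
 \begin{bmatrix}n^{-1}\uL^\top\bH_n\be_1&\OP(n^{-1/2})\\[1mm]
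   \OP(n^{-1})&\lambda-1+\OP(n^{-1/2})\end{bmatrix}.
\]
Taking determinants, we get
\[
 n(\hrho-1)(\widehat\lambda_n-1)=(\lambda-1)\,\uL^\top\bH_n\be_1+\OP(n^{-1/2}).
\]
Hence $n(\hrho-1)\distr\uL^\top\bcH\be_1$. By \eqref{H} and
$\uL^\top\bcM_t=\cY_t-at$, this is \eqref{lim_rho}.
\end{proof}

\section{Proof of Theorem \ref{sums}}\label{sec_proof}

The theorem concerns only the law of the Markov chain $(\bX_k)$, so we may
choose how to construct the chain. Below, $C$ denotes constants that depend
only on the model, and further dependence is shown by a subscript. Constants
may change from line to line.

Fix $i\in\{1,2\}$. By the central limit theorem and Skorokhod's representation
theorem, some probability space carries random vectors $\bG^{(i)}$ and
$\bS^{(i)}(N)$, $N\in\ZZ_+$, such that
\[
 \bG^{(i)}\sim\cN(\bzero,\bV_{\!\bxi_i}),\qquad
 \bS^{(i)}(N)\distre\sum_{j=1}^N(\bxi_{1,j,i}-\bs m_{\bxi_i})
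 \quad\text{for each }N,
\]
and $N^{-1/2}\bS^{(i)}(N)\to\bG^{(i)}$ almost surely. Only the law of each
single $\bS^{(i)}(N)$ is prescribed here. Since $N^{-1/2}\bS^{(i)}(N)$ and
$\bG^{(i)}$ have the same $L^2$ norm, the convergence also holds in $L^2$, by
the Riesz--Scheff\'e lemma. Thus, for every $\theta>0$,
\begin{equation}\label{couple}
 \EE\|\bS^{(i)}(N)-N^{1/2}\bG^{(i)}\|^2\leq\theta N+C_\theta,\qquad N\in\ZZ_+ .
\end{equation}

For $k\in\ZZ$ and $i\in\{1,2\}$, take copies $(\bG_k^{(i)},\bS_k^{(i)}(\cdot))$
of $(\bG^{(i)},\bS^{(i)}(\cdot))$ and copies $\beps_k$ of the immigration
vector, all these copies being independent. Let $\cF_k$ be generated by the
copies with time index at most $k$. Define $\bX_0:=\bzero$ and, for $k\in\NN$,
\begin{equation}\label{constr}
 \bM_k:=\sum_{i=1}^2\bS_k^{(i)}(X_{k-1,i})+\beps_k-\meps,\qquad
 \bX_k:=\mxi\bX_{k-1}+\meps+\bM_k .
\end{equation}
This chain has the same transition probabilities as \eqref{model}, and we work
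with it from now on.

The $\bM_k$ are martingale differences. Since $\uL$ has positive coordinates,
$X_{k,1}+X_{k,2}\leq CU_k$, and so
$\EE(\|\bM_k\|^2\mid\cF_{k-1})\leq C(1+U_{k-1})$. By \eqref{rec}, $(U_k)$ is a
nonnegative submartingale with $\EE U_k=ak$. Hence
$\|\bM_k\|_{L^2}=O(k^{1/2})$, and \eqref{rec} gives
\begin{equation}\label{mom}
 \|U_k\|_{L^2}=O(k),\qquad\|V_k\|_{L^2}=O(k^{1/2}),\qquad
 \max_{0\leq k\leq n}U_k=\OP(n),
\end{equation}
by orthogonality, Minkowski's inequality and Doob's inequality, respectively.
We need no other moment bounds for the chain.

Next put
\[
 \bG_k:=\sum_{i=1}^2\pi_i^{1/2}\bG_k^{(i)},\qquad
 \eta_k:=\begin{cases}\langle\vL,\bG_k\rangle&\text{if }q=1/2,\\
                      \langle\vL,\beps_k\rangle&\text{if }q=0,\end{cases}\qquad
 \zeta_k:=\sum_{j=0}^\infty\lambda^j\eta_{k-j}.
\]
The vector $\bG_k$ has law $\cN(\bzero,\oV)$ and is independent of $\cF_{k-1}$.
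The sequence $(\zeta_k)$ is adapted and stationary, has mean $\mu$ and variance
$\tau^2$, and satisfies $\zeta_k=\lambda\zeta_{k-1}+\eta_k$. The errors of the
approximation described in the introduction are
\[
 \bR_k:=\bM_k-U_{k-1}^{1/2}\bG_k,\qquad r_k:=V_k-U_k^{\,q}\zeta_k .
\]
The $\bR_k$ are again martingale differences. Let
$h_k:=\EE(\|\bR_k\|^2\mid\cF_{k-1})$.

\begin{Lem}\label{errors}
We have
\[
 \EE h_k=o(k),\qquad\sum_{k=0}^nr_k^2=\oP(n^{1+2q}),\qquad
 \max_{1\leq k\leq n}h_k=\oP(n).
\]
\end{Lem}

\begin{proof}
By \eqref{constr},
\begin{align*}
 \bR_k={}&\sum_{i=1}^2\bigl[\bS_k^{(i)}(X_{k-1,i})-X_{k-1,i}^{1/2}\bG_k^{(i)}\bigr]\\
 &+\sum_{i=1}^2\bigl[X_{k-1,i}^{1/2}-(\pi_iU_{k-1})^{1/2}\bigr]\bG_k^{(i)}
  +(\beps_k-\meps).
\end{align*}
Apply \eqref{couple} to the first sum, conditionally on $\cF_{k-1}$. In the
second sum use $(\sqrt x-\sqrt y)^2\leq|x-y|$ and
$|X_{k-1,i}-\pi_iU_{k-1}|\leq C|V_{k-1}|$. After rescaling $\theta$, we obtain
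\begin{equation}\label{h}
 h_k\leq\theta U_{k-1}+C|V_{k-1}|+C_\theta\qquad\text{for every }\theta>0.
\end{equation}
With \eqref{mom}, this proves the first assertion.

For the second, it suffices to show that $\|r_k\|_{L^2}=o(k^q)$. If $q=0$, then
$\langle\bV_{\!\bxi_i}\vL,\vL\rangle=0$ for both $i$, so
$\langle\vL,\bS_k^{(i)}(N)\rangle=0$ almost surely. Hence
$V_k=\lambda V_{k-1}+\eta_k$, and $r_k=-\lambda^k\zeta_0\to0$ in $L^2$. If
$q=1/2$, then $r_0=0$, and the recursions for $V_k$ and $\zeta_k$ give
\[
 r_k-\lambda r_{k-1}
 =b+\langle\vL,\bR_k\rangle-\bigl(U_k^{1/2}-U_{k-1}^{1/2}\bigr)\zeta_k .
\]
In this case $\zeta_k$ is Gaussian, so the last term has second moment at most
\[
 \EE\bigl(|U_k-U_{k-1}|\,\zeta_k^2\bigr)
 \leq\|U_k-U_{k-1}\|_{L^2}\,\|\zeta_0^2\|_{L^2}=O(k^{1/2}).
\]
Together with the first assertion, this yields
\[
 \|r_k\|_{L^2}\leq\frac1{1-|\lambda|}\max_{1\leq j\leq k}
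 \|r_j-\lambda r_{j-1}\|_{L^2}=o(k^{1/2}).
\]

Finally, $\max_{0\leq k\leq n}|\zeta_k|=\oP(n^{1/2})$, because the $\zeta_k$
are identically distributed and square integrable. Therefore
\[
 \max_{0\leq k\leq n}|V_k|
 \leq\max_{0\leq k\leq n}U_k^{\,q}\,\max_{0\leq k\leq n}|\zeta_k|
   +\Bigl(\sum_{k=0}^nr_k^2\Bigr)^{1/2}=\oP(n^{q+1/2})=\oP(n).
\]
The third assertion now follows from \eqref{h} and \eqref{mom}, as $\theta$ is
arbitrary.
\end{proof}

Let $\bz_k:=(1,\zeta_k)^\top$, and consider the step processes
\[
 \cY_t^{(n)}:=\frac{U_\nt}n,\qquad
 \bcZ_t^{(n)}:=\frac1{\sqrt n}\sum_{k=1}^\nt\bG_k\bz_{k-1}^\top,\qquad
 \bcQ_t^{(n)}:=\frac1n\sum_{k=1}^\nt\bz_{k-1}\bz_{k-1}^\top ,
\]
which are adapted to $(\cF_\nt)_{t\in\RR_+}$. The process $\bcZ^{(n)}$ is a
martingale with $\EE\|\bcZ_t^{(n)}\|^2\leq Ct$, and the expected total variation
of $\bcQ^{(n)}$ on $[0,t]$ is at most $Ct$. Thus both may serve as integrators
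in Theorem \ref{KurtzProtter}.

\begin{Lem}\label{drivers}
We have $(\cY^{(n)},\bcZ^{(n)},\bcQ^{(n)})\distr(\cY,\bcZ,\bcQ)$, where
\[
 \bcZ_t:=\bigl[\,\bcB_t\quad\mu\bcB_t+\tau\tbcB_t\,\bigr],\qquad
 \bcQ_t:=t\bs\Gamma,\qquad
 \bs\Gamma:=\EE(\bz_0\bz_0^\top)
 =\begin{bmatrix}1&\mu\\\mu&\mu^2+\tau^2\end{bmatrix}.
\]
\end{Lem}

\begin{proof}
The sequence $(\bG_k,\zeta_{k-1})_{k\in\ZZ}$ is a fixed function of the shifts
of an i.i.d.\ sequence, so it is stationary and ergodic. By the ergodic
theorem, $\bcQ^{(n)}\to\bcQ$ locally uniformly, almost surely. Since $\bG_k$ is
independent of $\cF_{k-1}$, the vectors $(\bG_k,\zeta_{k-1}\bG_k)\in\RR^4$ are
square integrable martingale differences with covariance matrix
$\bs\Gamma\otimes\oV$. This is also the covariance matrix of
$(\bcB_1,\mu\bcB_1+\tau\tbcB_1)$, so Theorem \ref{FCLT} gives
$\bcZ^{(n)}\distr\bcZ$.

Let $\bcB^{(n)}$ be the first column of $\bcZ^{(n)}$. By \eqref{rec},
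\begin{equation}\label{euler}
 \cY_t^{(n)}=at+\cK_t^{(n)}+\cE_t^{(n)},\qquad
 \cK_t^{(n)}:=\int_0^t(\cY_{s-}^{(n)})^{1/2}\,\uL^\top\dd\bcB_s^{(n)},
\end{equation}
where $\cE_t^{(n)}:=n^{-1}\sum_{k=1}^\nt\langle\uL,\bR_k\rangle+a(\nt/n-t)$.
Doob's inequality and $\EE h_k=o(k)$ show that $\cE^{(n)}\to0$ locally
uniformly in probability.

The jump of the martingale $\cK^{(n)}$ at time $k/n\leq T$ is
$n^{-1}U_{k-1}^{1/2}\langle\uL,\bG_k\rangle$. By \eqref{mom}, its fourth moment
is at most $Cn^{-4}\EE U_{k-1}^2\leq C_Tn^{-2}$. Burkholder's inequality gives
\[
 \EE\bigl|\cK_{j/n}^{(n)}-\cK_{i/n}^{(n)}\bigr|^4
 \leq C_T\Bigl(\frac{j-i}n\Bigr)^2,\qquad0\leq i\leq j\leq nT .
\]
By Kolmogorov's criterion, applied to the linear interpolations, the sequence
$\cK^{(n)}$ is tight and its limit points are continuous. The same is then true
of $\cY^{(n)}$, and of the triples $(\cY^{(n)},\bcZ^{(n)},\bcQ^{(n)})$.

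Let $(\cY',\bcZ,\bcQ)$ be a limit along a subsequence, and let $\bcB$ be the
first column of $\bcZ$. Theorem \ref{KurtzProtter} allows us to pass to the
limit in \eqref{euler}, so $\cY'$ satisfies \eqref{SDE}. The increments of
$\bcB^{(n)}$ after time $t$ are independent of
$(\cY_s^{(n)},\bcZ_s^{(n)})_{s\leq t}$, and this independence is preserved under
convergence of finite-dimensional distributions. Hence $\bcB$ is a Wiener
process, with covariance matrix $\oV$, in the filtration generated by
$(\cY',\bcZ)$. By pathwise uniqueness, $\cY'$ is the strong solution of
\eqref{SDE} driven by $\bcB$. Every limit point therefore has the asserted law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sums}]
Put $\bL(y):=\diag(y,y^q)$ and $\by_k:=\bL(U_k/n)\bz_k$. Replace $\bx_k$ by
$\by_k$ and $\bM_k$ by $U_{k-1}^{1/2}\bG_k$ in $\bA_n^*$ and $\bD_n^*$. The
resulting sums are
\begin{align*}
 \bA_n^\circ&:=\frac1n\sum_{k=1}^n\by_{k-1}\by_{k-1}^\top
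  =\int_0^1\bL(\cY_{t-}^{(n)})\,\dd\bcQ_t^{(n)}\,\bL(\cY_{t-}^{(n)}),\\
 \bD_n^\circ&:=\frac1n\sum_{k=1}^nU_{k-1}^{1/2}\bG_k\by_{k-1}^\top
  =\int_0^1(\cY_{t-}^{(n)})^{1/2}\,\dd\bcZ_t^{(n)}\,\bL(\cY_{t-}^{(n)}).
\end{align*}
By Lemma \ref{drivers} and Theorem \ref{KurtzProtter},
\[
 (\bA_n^\circ,\bD_n^\circ)\distr
 \biggl(\int_0^1\bL(\cY_t)\bs\Gamma\bL(\cY_t)\,\dd t,\
        \int_0^1\cY_t^{1/2}\,\dd\bcZ_t\,\bL(\cY_t)\biggr).
\]
This limit equals $(\bcA,\bcD)$, because $\dd\bcM_t=\cY_t^{1/2}\,\dd\bcB_t$ and
$\mu\cY_t^{\,q}=\mu$ in both cases.

It remains to show that the replacement has a negligible effect. We have
$\bx_k-\by_k=n^{-q}r_k\be_2$, so Lemma \ref{errors} gives
\[
 \Delta_n:=\frac1n\sum_{k=1}^n\|\bx_{k-1}-\by_{k-1}\|^2\stoch0 .
\]
By the Cauchy--Schwarz inequality,
\[
 \|\bA_n^*-\bA_n^\circ\|\leq\Delta_n+2(\Delta_n\Tr\bA_n^\circ)^{1/2}\stoch0 .
\]
In particular, $\Tr\bA_n^*=\OP(1)$. Finally,
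\[
 \bD_n^*-\bD_n^\circ=\sum_{k=1}^n\frac1n\Bigl[\bR_k\bx_{k-1}^\top
   +U_{k-1}^{1/2}\bG_k(\bx_{k-1}-\by_{k-1})^\top\Bigr].
\]
The summands are martingale differences, and their conditional second moments
add up to at most
\[
 2\,\frac{\max_{1\leq k\leq n}h_k}n\,\Tr\bA_n^*
 +2\Tr(\oV)\,\frac{\max_{0\leq k\leq n}U_k}n\,\Delta_n .
\]
This tends to zero in probability by Lemma \ref{errors} and \eqref{mom}. Lemma
\ref{Lenglart} now gives $\bD_n^*-\bD_n^\circ\stoch\bzero$, and Slutsky's lemma
completes the proof.
\end{proof}

\appendix

\section{Convergence of martingales and stochastic integrals}\label{app}

The first result is the invariance principle for stationary martingale
differences, see Billingsley \cite[Theorem 18.3]{Bil} for the scalar case. The
vector case is contained in Jacod and Shiryaev \cite[Theorem VIII.3.33]{JS},
whose hypotheses follow here from stationarity and the ergodic theorem.

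\begin{Thm}\label{FCLT}
Let $(\bd_k)_{k\in\ZZ}$ be a stationary ergodic sequence of square integrable
random vectors with $\EE(\bd_k\mid\bd_j,\,j<k)=\bzero$. Then
$(n^{-1/2}\sum_{k=1}^\nt\bd_k)_{t\in\RR_+}$ converges in distribution to a
Wiener process with covariance matrix $\EE(\bd_0\bd_0^\top)$.
\end{Thm}

The second is a special case of Kurtz and Protter \cite[Theorem 2.2]{KuP}, see
also Jakubowski et al.\ \cite{JMP}.

\begin{Thm}\label{KurtzProtter}
For each $n$, let $\cY^{(n)}$ and $\bcU^{(n)}$ be c\`adl\`ag processes with
values in $\RR_+$ and $\RR^d$, adapted to a common filtration, with
$\bcU_0^{(n)}=\bzero$. Suppose that each coordinate of $\bcU^{(n)}$ is either a
martingale with second moment at most $Ct$ at each time $t$, or a process with
expected total variation at most $Ct$ on each interval $[0,t]$, where $C$ does
not depend on $n$. Suppose that $(\cY^{(n)},\bcU^{(n)})\distr(\cY,\bcU)$, and
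that the limit is continuous. Then $\bcU$ is a semimartingale in a filtration
to which $\cY$ is adapted, and for every continuous
$f:\RR_+\to\RR^{r\times d}$,
\[
 \Bigl(\cY^{(n)},\,\bcU^{(n)},\,
       \int_0^\cdot f(\cY_{s-}^{(n)})\,\dd\bcU_s^{(n)}\Bigr)
 \distr\Bigl(\cY,\,\bcU,\,\int_0^\cdot f(\cY_s)\,\dd\bcU_s\Bigr).
\]
\end{Thm}

The last integral is a limit in probability of left Riemann sums, so it does
not depend on the choice of filtration. It has continuous paths, so the
convergence also holds for the values at time $1$.

The third result is a standard consequence of Lenglart's inequality. We include
the proof.

\begin{Lem}\label{Lenglart}
For each $n$, let $\bd_{n,1},\dots,\bd_{n,n}$ be vector- or matrix-valued
martingale differences with respect to a filtration $(\cF_k)$, and put
$s_{n,k}:=\sum_{j=1}^k\EE(\|\bd_{n,j}\|^2\mid\cF_{j-1})$. If $s_{n,n}\stoch0$,
then $\sum_{k=1}^n\bd_{n,k}\stoch\bzero$.
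\end{Lem}

\begin{proof}
Since $s_{n,k}$ is $\cF_{k-1}$-measurable, the variables
$\bd_{n,k}\mathbf 1_{\{s_{n,k}\leq1\}}$ are square integrable martingale
differences. Their sum has second moment at most $\EE\min(s_{n,n},1)\to0$. It
equals $\sum_{k=1}^n\bd_{n,k}$ on the event $\{s_{n,n}\leq1\}$, whose
probability tends to one.
\end{proof}

\end{document}
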